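# Testing The Shadow Variable Assumption Without Smoothness: Complete Inequalities And Critical Response Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether data can check the shadow variable assumption, which is used to correct causal effect estimates for a self-censoring outcome. Chen, Malinsky and Bhattacharya (2023) proposed a check based on a randomized incentive to respond. We determine what any check can achieve when the outcome is categorical, some adjustment covariate is continuous, and no smoothness, functional form or known lower bound on the response probabilities is assumed. For a binary treatment with a known overlap bound, we give two families of linear inequalities and prove that a valid test can detect a violation if and only if one of them fails. In this design nothing is detectable without an incentive, and hidden confounding that respects the overlap bound is never detectable. For a trial with $k$ treatment levels, $K$ incentive levels and $L$ outcome levels, we find the exact response rate up to which every valid test is powerless. It is $1/\min(k,K)$ if $k\le L$, and $(1-1/L)/\min(k,K)$ if $k>L$. For a two-arm trial with a binary outcome, we also find the shortest possible limit of an honest confidence interval for the causal effect.

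## 1 Introduction

An outcome is self-censoring when its value influences whether it is reported. A standard remedy is a *shadow variable*, which is associated with the outcome but independent of response given the outcome and covariates (d'Haultfœuille, 2010; Miao et al., 2015). The resulting estimates are only as credible as this independence, which involves the missing values themselves.

Chen et al. (2023) showed how a randomized incentive can help. If the treatment is a shadow variable, then treatment and incentive are independent among respondents with the same outcome and covariates. They combine a test of this independence with the test of Entner et al. (2013) for a backdoor adjustment set. Their implementation is parametric, and they suggest non-parametric tests as an alternative. This leaves a basic question open: how much of the verification comes from randomization, and how much from modeling?

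General theory does not settle the question. Conditional independence cannot be tested without further assumptions when the conditioning variable is continuous (Shah and Peters, 2020). Here, however, randomization makes the null hypothesis smaller, and some violations can be detected.

We give an exact answer for categorical outcomes and continuous covariates, with no restriction on how probabilities vary with the covariates and no known floor on the response probabilities.

1. For a binary treatment with a known overlap bound, we characterize the detectable distributions by explicit inequalities, and give a finite-sample valid test that detects all of them (Theorem 2).
2. For trials with any numbers of treatment, incentive and outcome levels, we compute the critical response rate (Theorem 3).
3. For a two-arm trial with a binary outcome, we determine the optimal limit of honest confidence intervals. It has positive length whenever all response probabilities are below one, even though the effect is identified (Theorem 4).

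**Related work on testability**: d'Haultfœuille (2010) and Li et al. (2023) note that shadow variable models restrict the observed law. We show that such restrictions need not be statistically testable. Nabi and Bhattacharya (2023) test missing data graphs without self-censoring, and Bhattacharya et al. (2026) use testable implications to weight candidate causal models. Canay et al. (2013) show that completeness, the other main identifying condition, is untestable.

Our reduction to a convex hull (Theorem 1) uses a known technique, which assigns random parameters to small covariate cells (Robins and Ritov, 1997; Shah and Peters, 2020; Kim et al., 2022). Our main contribution is the exact analysis of that hull. It is an instrumental variable model, with the treatment as instrument and response as outcome. Inequalities for fully observed models of this kind are due to Pearl (1995), Bonet (2001), and Kédagni and Mourifié (2020). Our setting adds censoring, an incentive, and an instrument that may be confounded within known bounds, as in Tan (2006). The critical response rate is analogous to the critical detection efficiency of Bell experiments (Pearle, 1970; Massar and Pironio, 2003).

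## 2 Motivating Example

We adapt the example of Chen et al. (2023). A sexual education program is assigned at random, and participants are later asked about condom use. The incentive is a second randomization, between a human and an automated interviewer. The analyst adjusts for baseline covariates, one of which is continuous. Unknown to the analyst, these covariates are irrelevant.

Suppose that 80% of each arm use condoms. Users in the program respond with probability 0.9 to either interviewer. Users in the control arm respond with probability 0.4 to the human and 0.9 to the machine. Non-users respond with probability 0.3. The program thus affects response directly, and it is not a shadow variable.

Call this Survey 1. Survey 2 is the same, except that a random half of the sample is never reached. Respondents have the same distribution in both surveys. In particular, the odds ratio between treatment and incentive among responding users is 2.25 in both.

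Nevertheless, a test that assumes only the two randomizations can expose the violation in Survey 1. No such test can do so in Survey 2, at any sample size.

## 3 Model and Problem Setup

Let $\mathbf Z$ be a Euclidean vector of pre-treatment covariates. The treatment $A$, the incentive $I$ and the outcome $Y^{(1)}$ take $k\ge2$, $K\ge1$ and $L\ge2$ values respectively, each numbered from zero. The case $K=1$ means that no incentive is used. The response indicator is $R$. The recorded outcome is $Y=Y^{(1)}$ if $R=1$, and $Y={?}$ otherwise.

We observe $n$ independent copies of $(\mathbf Z,O)$, where $O=(A,I,R,Y)$. The following assumptions hold under both the null and the alternative.

- **(M1)** $I$ is uniformly distributed and independent of $(\mathbf Z,A,Y^{(1)})$.
- **(M2)** One of two designs is known to apply. In a *trial*, $A$ is uniformly distributed and independent of $\mathbf Z$. In a *study with overlap*, $k=2$ and $\delta\le P(A=1\mid\mathbf Z)\le1-\delta$ for a known $\delta\in(0,1/2]$.

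A two-arm trial is the case $\delta=1/2$. The null hypothesis is that the treatment is a shadow variable:

- **(S)** $R\perp\!\!\!\perp A\mid Y^{(1)},\mathbf Z,I$.

Under M1, this implies both the exclusion condition S2 of Chen et al. (2023) and the independence C2 that they test.

We call the conditional law of $O$ given $\mathbf Z=z$ the *local law*. Suppressing $z$, it is described by
$$p_a=P(A=a\mid z),\qquad u_a(y,i)=P(Y=y\mid A=a,I=i,z),$$
where $y$ ranges over the $L$ outcome values. The *response rates* are the sums $\sum_y u_a(y,i)$. A nonnegative array $u$ is compatible with M1 exactly when
$$\sum_y\max_i u_a(y,i)\le1\quad\text{for every }a.\tag{1}$$
Under S,
$$u_a(y,i)=\mu_a(y)\,\pi(y,i),\tag{2}$$
where $\mu_a$ is the outcome distribution in arm $a$ and $\pi(y,i)\in[0,1]$ is the probability of response.

Let $\Theta$ be the set of local laws of the form (2) with $p$ allowed by M2. Write $\mathcal H(\Theta)$ for the set of distributions whose local laws lie in $\Theta$ almost surely. This is the null hypothesis on the observed data.

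### Target of Inference

A test is *valid* at level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ throughout $\mathcal H(\Theta)$. A distribution $P$ is *detectable* if, for some $n$ and $\alpha$, a valid test rejects with probability greater than $\alpha$ under $P$. Our first target is the set of detectable distributions. Our second, in Section 6, is the average causal effect (ACE).

We call $\mathbf Z$ *diffuse* if its law has no atoms. One continuous coordinate suffices.

## 4 Detectability

Write $\operatorname{conv}\Theta$ for the closed convex hull of $\Theta$, and let $\mathbf Z'$ be an independent copy of $\mathbf Z$.

**Theorem 1.** *Let $\Theta$ be any nonempty set of distributions on a finite set.*

*(a) If $P\in\mathcal H(\operatorname{conv}\Theta)$, every valid test rejects under $P$ with probability at most*
$$\alpha+\binom n2P(\mathbf Z=\mathbf Z').$$
*This holds even if the law of $\mathbf Z$ is known.*

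*(b) There is a sequence of tests, valid throughout $\mathcal H(\operatorname{conv}\Theta)$, whose power tends to one at every $P\notin\mathcal H(\operatorname{conv}\Theta)$.*

The proof is in Appendix A. The idea is that a covariate value seen only once can play the part of a hidden variable. For diffuse $\mathbf Z$, therefore, $P$ is detectable exactly when its local law leaves $\operatorname{conv}\Theta$ with positive probability.

Replacing $\Theta$ by a dense subset does not change the hull. We may thus add to the null that $\pi>0$ and, when $k\ge L$, that the matrix $(\mu_a(y))$ has rank $L$. These are the positivity and completeness conditions used for identification.

**Corollary 1.** *Let $\mathbf Z$ be diffuse. If there is a hidden variable $U$ such that the law of $O$ given $(\mathbf Z,U)$ lies in $\Theta$ almost surely, then $P$ is not detectable.*

Indeed, averaging over $U$ stays within the hull. The corollary holds for any $\Theta$, including one with known bounds on all conditional probabilities.

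The procedure of Chen et al. (2023) also uses an auxiliary covariate $W$ to check for confounding. Let $W$ be finite-valued and include it in $O$. The corresponding null $\Theta_W$ consists of the local laws that factorize according to
$$W\to A\to Y^{(1)}\to R\leftarrow I,$$
with M2 holding given $W$ and no restriction on the law of $W$.

A local law lies in $\operatorname{conv}\Theta_W$ exactly when its conditional law given each value of $W$ lies in $\operatorname{conv}\Theta$. One direction follows by conditioning a mixture on $W$. The other holds because $\Theta_W$ contains the laws in which $W$ is constant. The characterizations below therefore apply to this joint null after conditioning on $(\mathbf Z,W)$.

Chen et al. (2023) list four edges that obstruct their identification strategy: $A\to R$, $A\leftrightarrow R$, $Y^{(1)}\leftrightarrow R$ and $A\leftrightarrow Y^{(1)}$. Corollary 1 shows that the three bidirected edges are undetectable, provided that overlap also holds given the hidden variables. It remains to determine when the first edge can be detected.

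## 5 Tests For The Shadow Variable Condition

The model (2) is multilinear, so $\operatorname{conv}\Theta$ is the set of mixtures of *types*. A type specifies treatment probabilities allowed by M2 and an outcome $y_a$ for each treatment level. For each outcome value $y$, it also specifies the set $T_y$ of incentives under which $y$ is reported. For a type,
$$u_a(y,i)=\mathbb I(y_a=y,\ i\in T_y).$$

### 5.1 Method

Let $k=2$. Put $\gamma=\delta/(1-\delta)$ and $q_a(y,i)=p_au_a(y,i)$. We consider the following inequalities, for all outcomes $y$, incentives $i,j$ and treatment levels $a\ne b$.

- **(T1)** $\ \gamma\,q_a(y,i)+q_b(y,j)-q_b(y,i)\le p_b$.
- **(T2)** $\ q_a(y,i)+\gamma\{q_b(y,j)-q_b(y,i)\}\le p_a$.

In a two-arm trial both reduce to
$$u_b(y,j)-u_b(y,i)\le1-u_a(y,i).\tag{3}$$
In words, the gain in reports of $y$ that an incentive produces in one arm cannot exceed the room left for such a gain in the other arm.

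**Theorem 2.** *Under M1 and M2 with $k=2$, a local law lies in $\operatorname{conv}\Theta$ if and only if it satisfies T1 and T2. Hence, if $\mathbf Z$ is diffuse, $P$ is detectable if and only if T1 or T2 fails with positive probability.*

We first solve the problem for the full data. Let $m_a(y)=P(A=a,Y^{(1)}=y\mid z)$.

**Lemma 1.** *Let $k=2$ and let $p$ satisfy M2. Suppose that $\sum_ym_a(y)=p_a$ and $0\le q_a(y,i)\le m_a(y)$. Then $(m,q)$ is a mixture of types if and only if, for all $y$, $i$ and $a\ne b$,*
$$\gamma q_a(y,i)-q_b(y,i)\le p_b-m_b(y),\tag{4}$$
$$\gamma\{m_a(y)-q_a(y,i)\}\le p_b-q_b(y,i).\tag{5}$$

For $\gamma=1$ and one incentive level, these are Pearl's instrumental inequalities. The substance of the lemma is that a single mixture serves all incentive levels at once. It is proved in Appendix B.

*Proof of Theorem 2.* We must decide when some $m$ satisfies the conditions of Lemma 1. Use (4) as written and (5) with $a$ and $b$ exchanged. The conditions on $m_b$ are then $\sum_ym_b(y)=p_b$ and
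$$\max_jq_b(y,j)\le m_b(y)\le p_b-D_b(y),\tag{6}$$
where
$$D_b(y)=\max_i\,\max\Big\{0,\ \ \gamma q_a(y,i)-q_b(y,i),\ \ p_b-q_b(y,i)-\frac{p_a-q_a(y,i)}{\gamma}\Big\}.$$
Given (1), all the intervals in (6) are nonempty exactly when T1 and T2 hold.

It remains to meet the sum constraint. The lower endpoints sum to at most $p_b$, by (1). Overlap gives $\gamma\le p_b/p_a\le1/\gamma$, so each term in $D_b(y)$ is at most $p_b\,u_a(y,i)$. By (1) again, $\sum_yD_b(y)\le p_b$. The upper endpoints thus sum to at least $(L-1)p_b\ge p_b$, and a suitable $m_b$ exists.

The last claim follows from Theorem 1. ∎

**Corollary 2.** *Let $k=2$ and let $\mathbf Z$ be diffuse.*

*(a) Without an incentive, no distribution satisfying M1 and M2 is detectable.*

*(b) Let $K\ge2$ and $g=\gamma\max(p_0/p_1,\,p_1/p_0)$. Then T1 and T2 hold at every covariate value where all response rates are at most $1/(1+g)$. This threshold cannot be raised. It equals $1/2$ in a trial, and $1-\delta$ wherever $p_0=p_1$.*

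*Proof.* For $i=j$, T1 and T2 follow from overlap and $q_a\le p_a$. This gives (a).

For (b), divide T1 by $p_b$ and T2 by $p_a$. If all response rates are at most $\eta$, the left sides are at most $(1+g)\eta$. Conversely, choose $a$ with $p_a\ge p_b$. Set $u_a(0,i)=\eta$ for all $i$ and $u_b(0,1)=\eta$, with all other entries zero. Then T1 fails when $\eta>1/(1+g)$. ∎

The inequalities lead to a simple test. Since $q_a(y,i)=\mathbb E[K\,\mathbb I(A=a,I=i,Y=y)\mid z]$, the left side minus the right side of each inequality is the conditional mean of an observed *score* with values in $[-K-1,K]$.

1. On one half of the sample, estimate $p$ and $q$ by any regression method.
2. At each $z$, select the score with the largest estimated mean, or the zero score if no estimated mean is positive.
3. Reject if the selected score averages more than $(2K+1)\sqrt{\log(1/\alpha)/n}$ on the other half.

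Hoeffding's inequality makes this test valid at every even $n$, however poor the regressions are. If they are $L_1$-consistent, the mean of the selected score converges to the expected positive part of the largest violation. The power then tends to one whenever T1 or T2 fails with positive probability. Universally consistent regression methods exist (Stone, 1977).

### 5.2 Richer Designs

We now consider trials with any number of treatment levels. The case without an incentive is governed by a single inequality. We drop the index $i$ and write $r_a=\sum_yu_a(y)$.

**Lemma 2.** *In a trial with $K=1$, a local law lies in $\operatorname{conv}\Theta$ if and only if*
$$\sum_y\max_au_a(y)\le L-1+\min_ar_a.\tag{7}$$
*Inequality (7) always holds if $k\le L$. It also holds if all entries of $u$ are at most $1-1/L$.*

The proof is in Appendix C. For $L=2$, (7) is Bonet's (2001) inequality with an unobservable term dropped.

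**Theorem 3.** *Consider a trial satisfying M1, with $\mathbf Z$ diffuse. Define*
$$\eta^*=\begin{cases}\dfrac{1}{\min(k,K)}&\text{if }k\le L,\\[2ex]\dfrac{1-1/L}{\min(k,K)}&\text{if }k>L.\end{cases}$$
*If all response rates are at most $\eta^*$ almost surely, then $P$ is not detectable. For every $\eta\in(\eta^*,1]$, some detectable distribution has all response rates at most $\eta$.*

*Proof.* Suppose that all response rates are at most $\eta^*$. By Theorem 1, it suffices to write $u$ as a mixture of null laws. There are three cases.

1. *$K\le k$.* Divide the population into $K$ equal parts, and let part $i$ respond only under incentive $i$. Within that part we must realize the array $Ku_a(y,i)$, indexed by $(a,y)$. Its row sums are at most $K\eta^*$, so Lemma 2 applies.

2. *$k<K$ and $k\le L$.* The matrix with entries $\max_iu_a(y,i)$ has row sums at most one, by (1). Its column sums are at most $k\eta^*=1$. Since $k\le L$, we can increase its entries to obtain a matrix $M$ with row sums equal to one and column sums at most one. By Birkhoff's theorem, there is a random injection $a\mapsto y_a$ with $P(y_a=y)=M_{ay}$. The outcomes $y_a$ are distinct, so we may set $\pi(y_a,i)=u_a(y_a,i)/M_{ay_a}$ for each $a$.

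3. *$k<K$ and $k>L$.* Choose an outcome $y^*$ uniformly at random, and let it never be reported. Assign the other $L-1$ outcomes to distinct treatment levels uniformly at random, and give $y^*$ to all remaining levels. Level $a$ receives $y$ as a reportable outcome with probability $(1-1/L)/k=\eta^*$. On that event, set $\pi(y,i)=u_a(y,i)/\eta^*$.

For sharpness, let $\kappa=\min(k,K)$. We use the following arrays, constant in $z$, with all unspecified entries equal to zero.

- If $k\le L$, set $u_a(0,a)=\eta$ for $a<\kappa$.
- If $k>L$, we may assume $\eta\le1/\kappa$. For every $y$ and every $i<\kappa$, set $u_a(y,i)=\eta$ for $a=(y+i)\bmod\max(\kappa,L)$.

In both arrays, each treatment level has at most one positive entry for each $y$ and at most one for each $i$. Each pair $(y,i)$ is positive for at most one treatment level. It follows that (1) holds and that the response rates are at most $\eta$.

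Suppose $u$ were a mixture of types. Each type in the mixture must vanish wherever $u$ does. In such a type, each treatment level responds under at most one incentive. Moreover, a level that responds shares its outcome with no other level.

If $k\le L$, a responding level must have outcome $0$, so at most one level responds. Summing all entries of $u$ gives $\kappa\eta\le1$.

If $k>L$, two levels share an outcome, so at most $L-1$ levels respond. Summing gives $\kappa L\eta\le L-1$.

Either conclusion contradicts $\eta>\eta^*$. ∎

Theorem 3 shows that treatment levels and incentive levels are complements. Increasing only one of the two leaves the threshold bounded away from zero. Increasing both drives it to zero.

### 5.3 Limitations

Our impossibility results concern tests that are valid without any model for the effect of the covariates. Parametric tests, such as those of Chen et al. (2023), can detect more. That extra power rests on the parametric assumptions.

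A known floor $\pi\ge\pi_0$ also shrinks the hull, so Corollary 2 and Theorem 3 need not hold under one. For $k=2$, the exact answer is then obtained by applying Lemma 1 to $(q-\pi_0m)/(1-\pi_0)$ and solving a linear program in $m$.

The thresholds say when *some* violation is detectable. Many violations remain undetectable above them.

We have not listed the inequalities for $k\ge3$ and $K\ge2$ together. No efficiently checkable list covers all $k$ and $K$ unless $\mathrm P=\mathrm{NP}$. For $L=2$, the face of the hull on which outcome $0$ is never reported is $\operatorname{conv}\{st^\top:s\in\{0,1\}^k,\ t\in\{0,1\}^K\}$. This face contains the origin and all unit matrices. A polynomial-time membership test would therefore allow linear optimization over it (Grötschel et al., 1988). That would compute the cut norm, which is NP-hard (Alon and Naor, 2006).

Two further results, proved in Appendix D, mark the boundaries of the theory. The first shows that the categorical outcome is essential to the positive results.

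**Proposition 1.** *Suppose instead that $Y^{(1)}$ is real-valued with a density given $(\mathbf Z,A)$, and let the null consist of all such laws satisfying S. Then no distribution satisfying M1 and M2 is detectable, even without covariates.*

The second concerns discrete covariates. If $\mathbf Z$ is uniform on $N$ values, Theorem 1(a) makes the hull undetectable as long as $n^2/N\to0$. This order is sharp.

**Proposition 2.** *Let $\mathbf Z$ be uniform on $N$ values. Suppose the local law equals a fixed $\theta_0$ at every $z$, where $\theta_0$ is not in the closure of $\Theta$. Then a valid test, tailored to $\theta_0$, has power tending to one as $n^2/N\to\infty$.*

## 6 Estimation Procedure

Suppose now that S is known to be true, in a two-arm trial with a binary outcome. If $\pi>0$ and $\mu_0\ne\mu_1$ at every $z$, the shadow variable method identifies the ACE, $\tau=\mathbb E[\mu_1(1)-\mu_0(1)]$.

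Call a closed random interval *honest* if it covers $\tau$ with probability at least $1-\alpha$ under every such law. For $b=1-a$, define
$$\ell_a(y)=\max_i\,\max\{u_a(y,i),\ u_b(1-y,i)-u_a(1-y,i)\},$$
$$\tau^-=\mathbb E[\ell_1(1)+\ell_0(0)]-1,\qquad\tau^+=1-\mathbb E[\ell_1(0)+\ell_0(1)].$$

**Theorem 4.** *In this setting, let $P$ be any such law with $\mathbf Z$ diffuse.*

*(a) At every sample size, every honest interval contains each point of $[\tau^-,\tau^+]$ with probability at least $1-\alpha$. Its expected length is thus at least $(1-\alpha)(\tau^+-\tau^-)$.*

*(b) There is an honest interval whose endpoints converge in probability to $\tau^-$ and $\tau^+$.*

*(c) $\tau^+-\tau^-\ge2\,\mathbb E[1-\max_{y,i}\pi(y,i)]$.*

The proof is in Appendix E. Keeping only the first term in $\ell_a(y)$ gives the bounds of Manski (1990), with the incentive as an instrument. The second term is all that the shadow variable contributes in the absence of modeling assumptions.

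### Complexity of the Search Procedure

Chen et al. (2023) search over exponentially many adjustment sets. For refuting the shadow variable condition without modeling assumptions, no search is needed.

Let $\mathbf W$ contain all measured covariates. Suppose that the data come from one of their causal graphs, and that M2 holds given all pre-treatment variables, measured or not. The latter is automatic in a trial. If any subset of $\mathbf W$ makes $A$ a shadow variable by d-separation, then the edge $A\to R$ is absent. The law of $O$ given all pre-treatment variables then lies in $\Theta$, so its law given $\mathbf W$ lies in $\operatorname{conv}\Theta$.

A single test of the hull with $\mathbf Z=\mathbf W$ is therefore valid for the hypothesis that *some* subset works. If $\mathbf W$ is diffuse, no valid test detects more, because this hypothesis includes the case in which $\mathbf W$ itself works.

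## 7 Numerical Illustration

We return to Section 2. All values below are calculated, not simulated.

In Survey 1, $u_1(1,0)=0.72$, $u_0(1,0)=0.32$ and $u_0(1,1)=0.72$. The incentive gains $0.40$ in the control arm, while the room left in the program arm is $0.28$. So (3) fails and the violation is detectable.

In Survey 2 the largest response rate is $0.39$, below the threshold of $1/2$. Its observed law is an equal mixture of the two null laws below.

| | Outcome under control | Outcome under program | $\pi(1,0)$ | $\pi(1,1)$ | $\pi(0,\cdot)$ |
|---|---|---|---|---|---|
| First group | 0 | 1 | 0.72 | 0.72 | 0.06 |
| Second group | 1 | 0 | 0.32 | 0.72 | 0.06 |

Discrete covariates help little when there are many of them. Replace $\mathbf Z$ by 40 independent fair binary covariates. With $n=100{,}000$, Theorem 1 bounds the power of every valid test in Survey 2 by $\alpha+0.005$.

The next table gives the critical response rate $\eta^*$ for a binary outcome. A value of 1 means that nothing is detectable.

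| | $K=1$ | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|---|
| $k=2$ | 1 | 1/2 | 1/2 | 1/2 |
| $k=3$ | 1/2 | 1/4 | 1/6 | 1/6 |
| $k=4$ | 1/2 | 1/4 | 1/6 | 1/8 |

## 8 Conclusion

We have determined what randomization alone can verify about a shadow variable, for categorical outcomes and continuous covariates. With a binary treatment, an incentive is necessary for any test to have power, and T1 and T2 describe that power completely. In general trials, the critical response rate has a closed form. Detecting hidden confounding, and obtaining confidence intervals that shrink to the identified effect, require further assumptions.

Several questions remain. What is the critical response rate for a multi-valued treatment that is not randomized? How much does it change if the incentive is known to act monotonically? Which additional inequalities arise when the auxiliary covariate $W$ is itself randomized?

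# Appendix

## A Proof of Theorem 1

**(a)** Take increasing finite partitions of the covariate space that generate the Borel sets. In the $t$-th partition, replace the local law on each cell $c$ by its average $\bar\theta_c$, which lies in $\operatorname{conv}\Theta$. Call the resulting distribution $P_t$. By martingale convergence, $\mathrm{TV}(P_t,P)\to0$.

For each cell, choose a finite mixture of elements of $\Theta$ within total variation distance $1/t$ of $\bar\theta_c$. Draw one element $\theta_c$ from this mixture, independently across cells. Let $Q$ have the covariate law of $P$ and local law $\theta_c$ on cell $c$. Every realization of $Q$ lies in $\mathcal H(\Theta)$.

Suppose the $n$ covariate values fall in distinct cells. After averaging over $Q$, the records are then conditionally independent, and each follows the mixture chosen for its cell. Hence
$$\mathrm{TV}(\mathbb E\,Q^n,P^n)\le\binom n2\sum_cP(c)^2+\frac nt+n\,\mathrm{TV}(P_t,P).$$
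As $t\to\infty$, the sum $\sum_cP(c)^2$ decreases to $P(\mathbf Z=\mathbf Z')$. A valid test rejects with probability at most $\alpha$ under $\mathbb E\,Q^n$, which proves (a).

**(b)** Consider the functions $f$ of $O$, with values in $[-1,1]$, that have non-positive mean under every element of $\Theta$. Let $F$ be a countable dense subset of them. Let $\mathcal S$ be a countable algebra generating the Borel sets.

Enumerate the functions $\mathbb I(\mathbf Z\in S)f(O)$, for $S\in\mathcal S$ and $f\in F$, as $h_1,h_2,\dots$. Reject if, for some $j$, the sample mean of $h_j$ exceeds $\sqrt{2\log\{j(j+1)/\alpha\}/n}$. Each $h_j$ has non-positive mean throughout $\mathcal H(\operatorname{conv}\Theta)$. Hoeffding's inequality and a union bound give level $\alpha$.

By separation, every local law outside the hull gives positive mean to some $f\in F$. If $P\notin\mathcal H(\operatorname{conv}\Theta)$, countability yields a single $f$ with $\mathbb E[f\mid\mathbf Z]>0$ on a set of positive probability. Approximating that set within $\mathcal S$ gives an $h_j$ with positive mean. The law of large numbers completes the proof. ∎

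## B Proof of Lemma 1

**Necessity.** The inequalities are linear in $(m,q)$, so it suffices to check them for a type, where $\gamma p_a\le p_b$.

The left side of (4) can be positive only if $y_a=y$ and $i\in T_y$. If also $y_b=y$, it equals $\gamma p_a-p_b\le0$. Otherwise it equals $\gamma p_a$, and the right side equals $p_b$.

The left side of (5) can be positive only if $y_a=y$ and $i\notin T_y$. It then equals $\gamma p_a$, and the right side equals $p_b$.

**Sufficiency.** Put $v^0=(1,\gamma)$ and $v^1=(\gamma,1)$. A *block* is a subpopulation with fixed outcomes $(y_0,y_1)$ and response probabilities $\pi(y,i)$, whose control and treated masses form a nonnegative combination of $v^0$ and $v^1$. Blocks satisfy overlap, so it suffices to write $(m,q)$ as a sum of blocks. In a block with $y_0\ne y_1$, the response probabilities can be chosen separately in the two arms.

*Case 1: $\gamma m_a(y)\le p_b-m_b(y)$ for all $y$ and all $a\ne b$.*

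We show that $m$ is a sum of blocks with $y_0\ne y_1$. Setting $\pi(y_a,i)=q_a(y_a,i)/m_a(y_a)$ in each block then realizes $q$.

Suppose there is no such sum. By Farkas' lemma there are functions $\phi_0,\phi_1$ such that $\sum_{a,y}\phi_a(y)m_a(y)<0$, while
$$\phi_a(y)+\gamma\phi_b(y')\ge0\quad\text{whenever }a\ne b\text{ and }y\ne y'.\tag{8}$$
For a set $S$ of outcomes, let $S^*$ contain the outcomes that differ from some member of $S$. Then $\gamma m_a(S)\le m_b(S^*)$. For singletons this is the assumption of Case 1. For larger sets $S^*$ contains every outcome, and it follows from overlap.

Take $S=\{\phi_a<-t\}$ with $t>0$. By (8), $S^*\subseteq\{\phi_b>t/\gamma\}$. Hence
$$\gamma\,m_a(\phi_a<-t)\le m_b(\phi_b>t/\gamma).$$
Integrating over $t>0$ gives $\sum_y\phi_a^-(y)m_a(y)\le\sum_y\phi_b^+(y)m_b(y)$, where $\phi^\pm$ are the positive and negative parts. Adding this for $a=0$ and $a=1$ gives $\sum_{a,y}\phi_a(y)m_a(y)\ge0$, a contradiction.

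*Case 2: the condition of Case 1 fails at some $y$.*

Fix this $y$ and put $n_a=p_a-m_a(y)$. By overlap, $(p_0,p_1)=w_0v^0+w_1v^1$ for some $w_0,w_1\ge0$. Define
$$\beta_0=w_0-n_1/\gamma,\qquad\beta_1=w_1-n_0/\gamma.$$
The failure at $y$ says that $\beta_0+\gamma\beta_1>0$ or $\beta_1+\gamma\beta_0>0$. By symmetry assume $\beta_1\ge\beta_0$, so that $\beta_1+\gamma\beta_0>0$. Divide the population as follows.

| Outcomes | Masses if $\beta_0\ge0$ | Masses if $\beta_0<0$ |
|---|---|---|
| $y_0\ne y,\ y_1=y$ | $(n_0/\gamma)v^1$ | $(n_0/\gamma)v^1$ |
| $y_0=y,\ y_1\ne y$ | $(n_1/\gamma)v^0$ | $w_0v^0-\gamma\beta_0v^1$ |
| $y_0=y_1=y$ | two blocks, $\beta_0v^0$ and $\beta_1v^1$ | $(\beta_1+\gamma\beta_0)v^1$ |

All coefficients are nonnegative, and each column sums to $(p_0,p_1)$. The first row has control mass $n_0$, and the second has treated mass $n_1$.

Split the first row among the values $y'\ne y$ in proportion to $m_0(y')$, and the second in proportion to $m_1(y')$. This realizes $m$. No block has $y'$ in both arms, so $q_a(y',i)$ can be realized as in Case 1.

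It remains to realize $x=(q_0(y,i),q_1(y,i))$ for each $i$. Let $c_1=n_0/\gamma$ be the treated mass of the first row, and $c_0$ the control mass of the second. As $\pi(y,i)$ varies over $[0,1]$ in each block, the attainable points form a sum of segments. Its generators are $(c_0,0)$, $(0,c_1)$ and the vectors in the third row.

The generators sum to $\bar m=(m_0(y),m_1(y))$, so this polygon is invariant under $x\mapsto\bar m-x$. Its edges are parallel to its generators. It is therefore the intersection of its supporting strips parallel to the two axes, to $v^1$ and, if $\beta_0\ge0$, to $v^0$.

- The strips parallel to the axes are $0\le x_a\le m_a(y)$. These conditions hold by assumption.
- The functional $\gamma x_1-x_0$ vanishes on $v^1$ and is non-positive on $v^0$ and on $(c_0,0)$. Its maximum over the polygon is $\gamma c_1=n_0$. The strip parallel to $v^1$ thus requires $\gamma x_1-x_0\le n_0$, together with the same inequality for $\bar m-x$. These are (4) and (5) with $a=1$.
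- If $\beta_0\ge0$, then $c_0=n_1/\gamma$. The same argument shows that the strip parallel to $v^0$ is given by (4) and (5) with $a=0$.

Hence $x$ is attainable for every $i$. The blocks were chosen without reference to $i$, which completes the proof. ∎

## C Proof of Lemma 2

Fix treatment levels $a'$ and $a_y$, one for each $y$. For any type,
$$\sum_yu_{a_y}(y)\le L-1+r_{a'}.$$
Indeed, the left side is at most the number of reportable outcomes, and that number is at most $L-1$ if level $a'$ does not respond. Averaging over types and optimizing the chosen levels gives (7).

Conversely, let $s=\min_ar_a$. By (7), we can choose $0\le t_y\le1-\max_au_a(y)$ with $\sum_yt_y=1-s$. Let a group of mass $t_y$ report every outcome except $y$, and let a group of mass $s$ report every outcome.

For each treatment level $a$ separately, we must assign outcomes within these groups. The demands are $u_a(y)$ reports of each $y$ and $1-r_a$ non-responses. Group $y$ can supply non-response or any report other than $y$. The last group can supply any report.

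By the max-flow min-cut theorem, an assignment exists if no set of demands exceeds the mass of the groups that can serve it. For non-response alone, this reads $1-r_a\le1-s$. For reports of $y$ alone, it reads $u_a(y)\le1-t_y$. Any set of two or more demands can be served by all groups. The assignment therefore exists.

If $k\le L$, the left side of (7) is at most $\sum_ar_a\le k-1+\min_ar_a$. If all entries are at most $1-1/L$, it is at most $L-1$. ∎

## D Proofs of Propositions 1 and 2

**Proposition 1.** Cut the real line into intervals of length $2^{-t}$. Average the density of $(Y^{(1)},R)$ given $(\mathbf Z,A,I)$ over each interval. The resulting law $P_t$ satisfies M1 and M2, and it converges to $P$ in total variation.

Split each interval into $k$ equal pieces. Assign the pieces to the treatment levels by a uniformly random bijection, independently across intervals. Define $Q$ by generating $(\mathbf Z,A,I,R)$ and the interval as under $P_t$, and then drawing $Y^{(1)}$ uniformly from the piece assigned to $A$.

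Under $Q$, the treatment is a function of $Y^{(1)}$, so S holds. Assumptions M1 and M2 are preserved. The laws $\mathbb E\,Q^n$ and $P_t^n$ agree unless two records fall in the same interval. The probability of that event tends to zero as $t\to\infty$. A valid test therefore has power at most $\alpha$ under $P$. ∎

**Proposition 2.** Let $d>0$ be the Euclidean distance from $\theta_0$ to $\Theta$, and let $\mathbf 1_O$ be the indicator vector of $O$. Using the covariates only, form as many disjoint pairs of records with equal covariates as possible. Give a pair $(O,O')$ the bounded score
$$d^2-\langle\mathbf 1_O-\theta_0,\ \mathbf 1_{O'}-\theta_0\rangle.$$
At a local law $\theta$, its mean is $d^2-\|\theta-\theta_0\|^2$. This is non-positive under the null and equals $d^2$ under $P$. A Hoeffding test, conditional on the covariates, is thus valid. It is consistent if the number of pairs diverges.

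To see that it does, split the sample into any fixed number of equal parts. When $n^2/N\to\infty$, the birthday bound shows that each part contains a pair with probability tending to one. ∎

## E Proof of Theorem 4

Apply Lemma 1 with $\gamma=1$ and $m_a(y)=\mu_a(y)/2$. Its conditions reduce to
$$\mu_a(y)\ge\ell_a(y)\quad\text{for all }a,y.\tag{9}$$
Thus $\mu_0(1)$ and $\mu_1(1)$ can vary separately over the intervals $[\ell_a(1),\,1-\ell_a(0)]$.

**(a)** Fix $\tau'\in[\tau^-,\tau^+]$. Interpolating between the endpoints of these intervals, with a weight that is constant in $z$, gives a full data law with ACE $\tau'$. It has the same observed law as $P$, and its local laws are mixtures of types.

Apply the construction of Appendix A to this full data law. For $\Theta$, take the full data local laws that satisfy S with $\pi>0$ and $\mu_0\ne\mu_1$. Their closed convex hull contains every type.

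The ACE of the random null $Q$ is a sum of independent contributions from the cells. Its mean tends to $\tau'$, and its variance is at most $\sum_cP(c)^2\to0$. The observed margin of $\mathbb E\,Q^n$ converges to that of $P^n$ in total variation.

For every $\varepsilon>0$, an honest interval therefore comes within $\varepsilon$ of $\tau'$ with probability at least $1-\alpha$ under $P$. The interval is closed, so letting $\varepsilon\downarrow0$ gives the first claim. Integrating over $\tau'$ gives the bound on length.

**(b)** Each $\ell_a(y)$ is the maximum of $2K$ conditional means of bounded observed scores. On one half of the sample, select at each $z$ the score with the largest estimated mean, using a universally consistent regression method. This use of a learned but always valid bound follows Ji et al. (2023).

By (9), any selection gives a lower bound on $\mathbb E[\mu_a(y)]$, and hence valid lower and upper bounds on $\tau$. Estimate these two bounds on the other half, and widen each by its Hoeffding margin at level $\alpha/2$. The resulting interval is honest at every sample size. Consistency of the regressions makes its endpoints converge to $\tau^-$ and $\tau^+$.

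**(c)** Let $\bar\pi=\max_{y,i}\pi(y,i)$. By (2), $u_a(y,i)\le\bar\pi\mu_a(y)$ and
$$u_b(1-y,i)-u_a(1-y,i)=\pi(1-y,i)\{\mu_a(y)-\mu_b(y)\}\le\bar\pi\mu_a(y).$$
Hence $\sum_{a,y}\ell_a(y)\le2\bar\pi$. It follows that
$$\tau^+-\tau^-=2-\mathbb E\sum_{a,y}\ell_a(y)\ge2\,\mathbb E[1-\bar\pi].\qquad∎$$
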